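\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\CA}{\mathcal{A}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sq}{\mathbb{S}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\spec}{\mathrm{Spec}\,}
\newcommand{\sess}{\mathrm{Spec}_{\mathrm{ess}}\,}
\newcommand{\pol}{\mathrm{Pol}\,}
\newcommand{\crit}{\mathrm{Crit}\,}
\newcommand{\ran}{\mathrm{Ran}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\title[Poles and critical points]{Poles and critical points: limit sets of projection methods in the Hermite basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

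\begin{document}

\begin{abstract}
We ask which boundary conditions are imposed on a one-dimensional Schr\"odinger operator, with real potential in $W^{2,2}+W^{2,\infty}$, when it is truncated to the Hermite functions of degree at most $n$. We show that the Galerkin method imposes Dirichlet conditions at $\pm\sqrt{2n}$, with a resolvent error of exact order $n^{-1/4}$, and that the second-order projection method imposes clamped conditions there. This determines all limit points of both methods. Both recover the whole spectrum. The remaining limit points are poles of Weyl functions for the first method, and critical points of the same functions for the second. Every point in a gap of the essential spectrum is an accumulation point of the first method, and the real part of an accumulation point of the second. For the one-gap Lam\'e potential the critical points sweep out a circle.
\end{abstract}

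\maketitle

\section{Introduction}

Let $M=-\partial_x^2+V$ act in $L^2(\R)$ with domain $W^{2,2}(\R)$, where
\begin{equation}\label{eV}
V=\overline V\in W^{2,2}(\R)+W^{2,\infty}(\R).
\end{equation}
Let $\phi_j$ be the normalized Hermite functions and let $\Pi_n$ be the orthogonal projection onto $\CL_n=\mathrm{span}\{\phi_0,\ldots,\phi_n\}$. Two finite problems are attached to these data,
\[
M_n:=\Pi_nM|\CL_n\qquad\text{and}\qquad P_n(z):=\Pi_n(z-M)^2|\CL_n .
\]
The Galerkin method computes $\spec M_n$, which may contain spurious eigenvalues. The second-order method \cite{dav,lesh} computes $\spec P_n:=\{z\in\C:\det P_n(z)=0\}$, whose points can be close to $\R$ only if they are close to $\spec M$.

This model is studied by Boulton in \cite[\S3.4]{bou}, where every discrete eigenvalue of $M$ is shown to be a limit of points of $\spec P_n$. The abstract convergence theory for discrete eigenvalues has since been refined in \cite{bost,str}, and periodic problems are treated numerically in \cite{bole}. The behaviour of the rest of $\spec P_n$ is left open in \cite[\S6]{bou}, and it cannot be settled on abstract grounds. Indeed, Shargorodsky \cite{sha} constructed an operator whose spectrum is an interval and whose second-order spectra shrink to a point.

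The Hermite basis is attractive because it avoids cutting the line, and so appears to require no artificial boundary condition. Our question is whether it imposes one nevertheless, and what trace this condition leaves in the gaps and in the complex plane. The answer is as follows. \emph{The two methods place a wall at $x=\pm\sqrt{2n}$, Dirichlet for $M_n$ and clamped for $P_n$. In the limit, $M_n$ yields $\spec M$ together with the poles of the Weyl functions seen from the walls, and $P_n$ yields $\spec M$ together with their critical points.} Poles of a Weyl function are real, whereas in a gap its derivative cannot vanish. This accounts for both the pollution of one method and the non-pollution of the other.

Two earlier ideas are close to ours. In nuclear physics it is an established heuristic that a truncated oscillator basis acts on bound states like a hard wall, see \cite{fhp,more}. For finite elements on an actual interval and perturbed periodic potentials, Canc\`es, Ehrlacher and Maday \cite[Remark~2.1]{cem} identify the spurious eigenvalues with half-line Dirichlet eigenvalues, and observe that these fill the gaps. The contributions of this paper are the sharp operator norm form of the wall, the passage to all potentials \eqref{eV}, and the results on the second-order method. We know of no previous determination of the non-real limit set of that method for a Schr\"odinger operator with gaps.

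Section~2 states the results and Section~3 works out two examples. Section~4 compares $\Pi_n$ with the projection onto an interval. The theorems are proved in Section~5, and Section~6 lists what remains open.

\section{Walls and limit sets: general results}

We assume \eqref{eV} throughout. Then $V$ is bounded and Lipschitz, and multiplication by $V$ is bounded on $W^{2,2}(\R)$. Put
\[
R_n:=\sqrt{2n},\qquad I_n:=(-R_n,R_n),
\]
and let $\chi_n$ be multiplication by the indicator of $I_n$. Functions on $I_n$ are extended by zero. Let $\tilde M_n$ be $-\partial_x^2+V$ on $I_n$ with $u(\pm R_n)=0$. Let $\tilde P_n(z)$ be $(z+\partial_x^2-V)^2$ on $I_n$ with $u(\pm R_n)=u'(\pm R_n)=0$. As in \cite[\S4]{bou} we use the spectral functions
\[
\sigma_n(z):=\inf_{u\ne0}\frac{\|P_n(z)u\|}{\|u\|},\qquad
\tilde\sigma_n(z):=\inf_{u\ne0}\frac{\|\tilde P_n(z)u\|}{\|u\|}.
\]
The symbol $\asymp$ means that the ratio of the two sides lies between positive constants independent of large $n$.

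\begin{theorem}\label{t1}
\emph{a)} Fix $c\ge1+\|V\|_\infty$. Then
\[
\|(M_n+c)^{-1}\Pi_n-(\tilde M_n+c)^{-1}\chi_n\|\asymp n^{-1/4}.
\]
If $V=0$ and $c=1$, this norm equals $\frac16(2n)^{-1/4}(1+o(1))$.

\emph{b)} Uniformly on compact subsets of $\C$,
\[
\sigma_n(z)-\tilde\sigma_n(z)=O(n^{-1/12}).
\]
\end{theorem}

We next describe what is seen from the walls. Call an infinite set $\Sq$ of positive integers \emph{regular} if the limits
\[
U_\pm(y):=\lim_{n\in\Sq}V(\pm(R_n-y))
\]
exist locally uniformly in $y\in\R$. By the Arzel\`a--Ascoli theorem, every infinite set has a regular subset. We call the functions $U_\pm$ so obtained \emph{limit potentials}. Since $R_{n+1}-R_n\to0$, they are, up to reflection, all the limits of translates of $V$ at infinity, familiar from \cite{lasi}.

Let $U$ be a limit potential. Translating compactly supported approximate eigenfunctions shows that the spectrum of $-\partial_y^2+U$ on $\R$ lies in $\sess M$. Write $\lambda_e:=\min\sess M$. We recall some standard Weyl theory \cite[Chapter~9]{tes}. For $z\notin\sess M$, the equation $-\theta''+U\theta=z\theta$ has a non-zero solution $\theta\in W^{2,2}(0,\infty)$, unique up to a scalar. The Weyl function $m_U(z):=\theta'(0)/\theta(0)$ is meromorphic in $\C\setminus\sess M$ and has only real poles. Moreover
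\begin{equation}\label{em}
m_U'(z)=\frac1{\theta(0)^2}\int_0^\infty\theta(y)^2\ud y=\int\frac{\mathrm{d}\nu(t)}{(t-z)^2}.
\end{equation}
Here $\nu\ne0$ is the spectral measure of the half-line Dirichlet problem, so it is supported in $[\lambda_e,\infty)$. Let $\pol U$ be the set of these poles, and let $\crit U$ be the set of non-real zeros of $m_U'$. Both sets are discrete in $\C\setminus\sess M$. As $\theta$ can be chosen real for real $z$,
\begin{equation}\label{epc}
z\in\pol U\iff\theta(0)=0,\qquad z\in\crit U\iff\int_0^\infty\theta^2=0 .
\end{equation}

For sets, $Z_n\to Z$ means that $\dist(z,Z_n)\to0$ for $z\in Z$ and $\liminf\dist(z,Z_n)>0$ for $z\notin Z$.

\begin{theorem}\label{t2}
Along every regular set $\Sq$,
\begin{align*}
\spec M_n&\to\spec M\cup\pol U_+\cup\pol U_-,\\
\spec P_n&\to\spec M\cup\crit U_+\cup\crit U_- .
\end{align*}
Furthermore, along $\Sq$ we have $\sigma_n(z)\to0$ on the second limit set and $\liminf\sigma_n(z)>0$ off it.
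\end{theorem}

Passing to regular subsets gives two consequences for the full sequence. First, $\dist(\lambda,\spec P_n)\to0$ for \emph{every} $\lambda\in\spec M$, essential or not. Second, $\sigma_n(z)\to0$ if and only if $\dist(z,\spec P_n)\to0$. Thus the two limit sets compared, for bounded operators, in \cite[\S6]{bou} coincide in the present model.

Let $\CA_1$ and $\CA_2$ be the sets of limits of subsequences of points of $\spec M_n$ and of $\spec P_n$ respectively. By Theorem~\ref{t2},
\begin{equation}\label{eA}
\CA_1=\spec M\cup\bigcup_U\pol U,\qquad \CA_2=\spec M\cup\bigcup_U\crit U,
\end{equation}
where $U$ runs over all limit potentials. In particular $\CA_2\cap\R=\spec M$. The next result shows that the additional points are unavoidable as soon as there is a gap.

\begin{theorem}\label{t3}
We have
\[
\CA_1=\{\Re z:z\in\CA_2\}=\spec M\cup[\lambda_e,\infty).
\]
Moreover, if a bounded open set $\Omega\subset\C$ meets $\sess M$, then $\partial\Omega$ meets $\CA_2$.
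\end{theorem}

In other words, the Galerkin method pollutes every gap completely. The second-order method lifts this pollution off the real axis, but no closed curve around a band can avoid it.

\section{Walls and limit sets: examples}

\subsection{Potentials with limits at infinity}
Suppose that $V$ has limits at $+\infty$ and at $-\infty$. Every limit potential is then a constant $U$, and $m_U(z)=-\sqrt{U-z}$ has neither poles nor critical points. Hence $\spec M_n\to\spec M$ and $\spec P_n\to\spec M$ along the full sequence. By Theorem~\ref{t3}, both statements fail whenever $\sess M$ is not a half-line.

\subsection{The Lam\'e potential}
Let $V=2\beta^2\,\mathrm{sn}^2(x,\beta)+V_1$, where the modulus satisfies $0<\beta<1$ and $V_1\in W^{2,2}(\R)$ is real. Then $\sess M=[\beta^2,1]\cup[1+\beta^2,\infty)$. We claim that
\begin{equation}\label{eL}
\CA_2=\spec M\cup\{z\in\C:|z-1-\beta^2|=\beta\}.
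\end{equation}

We use the classical facts in \cite[Chapters XX--XXIII]{ww}. Let $\wp$ be the Weierstrass function with $e_1-e_3=1$ and $e_2-e_3=\beta^2$, and let $\omega'$ be its imaginary half-period. The limit potentials are
\[
U(y)=2\wp(y+t+\omega')-2e_3,\qquad t\in\R.
\]
Write a non-real $z$ as $-\wp(u)-2e_3$, so that $\wp'(u)\neq0$. Hermite's solution of the Lam\'e equation gives
\[
m_U(z)=\zeta(u+t+\omega')-\zeta(t+\omega')-\zeta(u),
\]
where the sign of $u$ is chosen, independently of $t$, to make the solution decay.

Thus $m_U'(z)=0$ if and only if $\wp(u)=\wp(u+t+\omega')$. As $t+\omega'$ is not a period, this means that $2u+t+\omega'$ is a period. Such a real $t$ exists exactly when $\bar u-u-\omega'$ is a period. Since $\bar u+u+\omega'$ is never a period, the last condition is equivalent to $\overline{\wp(u)}=\wp(u+\omega')$. By the identity
\[
(\wp(u)-e_3)(\wp(u+\omega')-e_3)=\beta^2,
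\]
this in turn reads $|\wp(u)-e_3|=\beta$. Now $3e_3=-1-\beta^2$, so we obtain the non-real points of the circle in \eqref{eL}. Its two real points lie in the bands, and \eqref{eL} follows from \eqref{eA}.

\section{Hermite projections and intervals}

In this section $R=R_n$ is large, $h:=R^{-1/3}$, and $N\in\{n+1,n+2,n+3\}$. We put $r:=\sqrt{2(N+1)}$, so that $R<r=R+O(1/R)$. The letter $C$ denotes constants independent of $n$. A hat denotes the unitary Fourier transform, with kernel $(2\pi)^{-1/2}e^{-ikx}$, or conjugation by it. Thus $\hat\phi_j=(-i)^j\phi_j$. Let $\rho(k):=(1+ik)^{-1}$ and $\langle k\rangle:=|\rho(k)|^{-1}$. Define
\[
F:=\omega\sqrt{\pi r/2}\,(\phi_N+i\phi_{N+1}),\qquad F_0(k):=e^{iRk},\qquad D:=F-F_0,
\]
where $\omega\in\{\pm1,\pm i\}$ is chosen so that $F(0)>0$. Stirling's formula gives $F(0)=1+O(R^{-2})$. Also $\|F\|^2=\pi r$, and $\|F\|_\infty=O(R^{1/2})$ because $|\phi_j|\le1$. The relations
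\[
\phi_N'=k\phi_N-r\phi_{N+1},\qquad \phi_{N+1}'=-k\phi_{N+1}+r\phi_N
\]
become
\begin{equation}\label{eF}
F'=irF+\epsilon k\bar F,\qquad \epsilon:=\omega^2=\pm1 .
\end{equation}
The following is a form of the classical asymptotics of Hermite functions, with the uniformity that we need.

\begin{lemma}\label{l4}
For $|k|\le R/2$,
\begin{gather}
|F|^2=1+O(\langle k\rangle/R),\qquad |(F\bar F_0)'|\le C\langle k\rangle,\label{e1}\\
F\bar F_0=e^{-ik^3/(6R)}+O\big(\langle k\rangle/R+k^4/R^2\big).\label{e2}
\end{gather}
On the whole line, $\|\rho F\|^2=\pi+O(R^{-1}\log R)$ and
\begin{equation}\label{e3}
\begin{aligned}
\|\rho D\|_\infty&=O(h),&\qquad\|\rho^2D\|_\infty&=O(h^2),\\
\|\rho D\|&=O(h^{1/2}),&\|\rho^2D\|&=O(h^{3/2}).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $p:=\phi_N^2+\phi_{N+1}^2$ and $\ell:=p-2kr^{-1}\phi_N\phi_{N+1}$. Then $\ell'=-2r^{-1}\phi_N\phi_{N+1}$. For $|k|\le R/2$ we have $|\ell-p|\le|k|p/r\le p/2$, and hence $|\ell'|\le2\ell/r$. This gives the first estimate in \eqref{e1}. The second then follows from \eqref{eF}.

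The function $w:=e^{-irk}F$ satisfies $w'=\epsilon ke^{-2irk}\bar w$. Put $v:=w+\frac{\epsilon k}{2ir}e^{-2irk}\bar w$. Then
\[
v'=\frac{k^2}{2ir}w+\frac{\epsilon}{2ir}e^{-2irk}\bar w=\frac{k^2}{2ir}v+O\big(1/R+|k|^3/R^2\big).
\]
Integrating this equation and replacing $r$ by $R$ gives \eqref{e2}.

In particular $|D|\le C\min\{1,\langle k\rangle^3/R\}$ for $|k|\le R/2$. The remaining assertions follow from this bound and \eqref{e1}, if on $|k|>R/2$ we use $\|F\|_\infty=O(R^{1/2})$ and $\|F\|^2=\pi r$.
\end{proof}

By the Christoffel--Darboux formula, $\hat\Pi_N=\Pi_N$ has kernel
\[
K(k,l)=\frac{\Im\big(F(k)\overline{F(l)}\big)}{\pi(k-l)}.
\]
The kernel $K_0$ of $\hat\chi_n$ is given by the same expression with $F_0$ in place of $F$. Let $\Hi$ be the Hilbert transform, with kernel $1/(\pi(k-l))$. Then
\begin{equation}\label{eH}
2i\,\hat\Pi_N=F\Hi\bar F-\bar F\Hi F,\qquad 2i\,\hat\chi_n=F_0\Hi\bar F_0-\bar F_0\Hi F_0 .
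\end{equation}
Since $\bar\rho(l)-\bar\rho(k)=-i(k-l)\bar\rho(k)\bar\rho(l)$, we also have
\begin{equation}\label{eH2}
\Hi(\bar\rho g)=\bar\rho\Big(\Hi g-\frac i\pi\int\bar\rho g\Big),\qquad g\in L^2(\R).
\end{equation}

\begin{lemma}\label{l5}
Let $\eta$ and $\tilde\eta$ be the unit vectors in the directions of $\sum_{j\le N}\big(\int\phi_je^x\ud x\big)\phi_j$ and $\chi_ne^x$. Up to errors $O(R^{-1}\log R)$ in $L^2(\R)$, their Fourier transforms are $\pi^{-1/2}\bar\rho\bar F$ and $\pi^{-1/2}\bar\rho\bar F_0$.
\end{lemma}

\begin{proof}
The assertion for $\tilde\eta$ is a direct computation. The transform of the sum is
\[
\sqrt{2\pi}\,K(k,-i)=(2\pi)^{-1/2}\bar\rho\,\big(s(1)\bar F-d(1)F\big),
\]
where $s(y):=F(-iy)$ and $d(y):=\overline{F(iy)}$. By \eqref{eF},
\[
s'=rs-\epsilon yd,\qquad d'=-rd-\epsilon ys,\qquad s(0)=d(0)>0.
\]
So $s$ and $d$ are real and $(s^2-d^2)'=2r(s^2+d^2)$, whence $s>|d|$ for $y>0$. The ratio $\tau:=d/s$ satisfies $\tau'=-2r\tau-\epsilon y(1-\tau^2)$. Therefore $|\tau(1)|\le e^{-2r}+1/(2r)$. It remains to normalize, using the value of $\|\rho F\|$ in Lemma~\ref{l4}.
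\end{proof}

Let $L:=1-\partial_x^2$ and $G:=L^{-1}$. Let $Q_n$ and $\tilde Q_n$ be the orthogonal projections of $L^2(\R)$ onto $L\CL_n$ and $LW_0^{2,2}(I_n)$. We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm.

\begin{lemma}\label{l6}
$\|(Q_n-\tilde Q_n)G\|=O(h^{1/2})$ and $\|(Q_n-\tilde Q_n)G\|_\HS=O(1)$. The same holds with $Q_{n+1}$ in place of $Q_n$.
\end{lemma}

\begin{proof}
Take $N=n+2$, or $N=n+3$ for $Q_{n+1}$. Integration by parts and a dimension count give
\[
L\CL_{N-2}=\Big\{f\in\CL_N:\int fe^{\pm x}=0\Big\}.
\]
Likewise $LW_0^{2,2}(I_n)$ consists of the $f\in L^2(I_n)$ satisfying these two conditions. Hence our projections are obtained from $\Pi_N$ and $\chi_n$ by subtracting the projections onto $\mathrm{span}\{\eta(\pm x)\}$ and $\mathrm{span}\{\tilde\eta(\pm x)\}$. By Lemma~\ref{l5} and \eqref{e3}, $\|\eta-\tilde\eta\|=O(h^{1/2})$, while $\tilde\eta(x)$ and $\tilde\eta(-x)$ are asymptotically orthogonal. So the two rank two projections differ by $O(h^{1/2})$. It remains to estimate $(\hat\Pi_N-\hat\chi_n)|\rho|^2$.

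For the operator norm, write $F\Hi\bar F-F_0\Hi\bar F_0=D\Hi\bar F+F_0\Hi\bar D$. By \eqref{eH2} and \eqref{e3},
\[
\|D\Hi\bar F|\rho|^2\|\le C\big(\|\rho D\|_\infty+\|\rho D\|\big)\|\rho F\|_\infty=O(h^{1/2}),
\]
and $\|F_0\Hi\bar D|\rho|^2\|=O(h^2)$. The other terms of \eqref{eH} are treated identically.

The square of the Hilbert--Schmidt norm is $\int\langle l\rangle^{-4}j(l)\ud l$, where
\[
j(l):=\int|K-K_0|^2\ud k\le2K(l,l)+2R/\pi .
\]
Since $\int K(l,l)\ud l=N+1$, the region $|l|>R/4$ contributes $O(R^{-2})$. For $|l|\le R/4$, put $f:=F\bar F_0$. Then
\[
|K-K_0|\le\frac{|f(l)|\,|f(k)-f(l)|}{\pi|k-l|}+\big||f(l)|^2-1\big|\,|K_0|.
\]
By \eqref{e1}, the second term contributes at most $C\langle l\rangle^2/R$ to $j(l)$. For $|k|\le R/2$ we have $|f(k)-f(l)|\le C\min\{1,\langle l\rangle|k-l|\}$, so there the first term contributes at most $C\langle l\rangle$. For $|k|>R/2$ it contributes $O(1/R)$, because $\|f\|^2=\pi r$. Thus $j(l)\le C\langle l\rangle$ for $|l|\le R/4$, and the integral is bounded.
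\end{proof}

\section{Proof of Theorems~\ref{t1}, \ref{t2} and \ref{t3}}

\subsection{Proof of Theorem~\ref{t1}}
Denote the two resolvents in part a) by $X_n$ and $\tilde X_n$, and by $G_n$ and $\tilde G_n$ when $V=0$ and $c=1$. Write $(x\otimes y)f:=\langle f,y\rangle x$ and take $N=n+1$.

The quadratic form of $L$ is $\|(1+\partial_x)u\|^2$. As in Lemma~\ref{l6}, the projection onto $(1+\partial_x)\CL_n$ is $\Pi_N-\eta\otimes\eta$, and the projection onto $(1+\partial_x)W_0^{1,2}(I_n)$ is $\chi_n-\tilde\eta\otimes\tilde\eta$. The weak formulation of the two problems therefore gives
\[
\hat G_n-\hat{\tilde G}_n=\rho\big(\hat\Pi_N-\hat\chi_n-\hat\eta\otimes\hat\eta+\hat{\tilde\eta}\otimes\hat{\tilde\eta}\big)\bar\rho .
\]
Put $a:=|\rho|^2D$ and $b:=\rho F_0$. By \eqref{eH},
\[
\hat\Pi_N-\hat\chi_n=\Theta+\Theta^*+\frac{D\Hi\bar D-\bar D\Hi D}{2i},\qquad
\Theta:=\frac{D\Hi\bar F_0-\bar D\Hi F_0}{2i}.
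\]
By \eqref{e3}, the term quadratic in $D$ contributes $O(h^2)$. By \eqref{eH2} and \eqref{e3},
\[
\rho \Theta\bar\rho=-\frac1{2\pi}\big(a\otimes b-\bar a\otimes\rho\bar F_0\big)+O(h^2).
\]
By Lemma~\ref{l5} and \eqref{e3}, the rank one terms contribute $-\pi^{-1}\bar a\otimes|\rho|^2\bar F_0$, its adjoint, and an error $O(h^2)$. Since $2|\rho|^2=\rho+\bar\rho$, we arrive at
\begin{equation}\label{e4}
\hat G_n-\hat{\tilde G}_n=-\frac1{2\pi}\big(a\otimes b+b\otimes a+\bar a\otimes\bar b+\bar b\otimes\bar a\big)+O(h^2).
\end{equation}

By \eqref{e2} and dominated convergence, the region $|k|>R/2$ being negligible,
\[
h^{-2}(a\bar F_0)(t/h)\to t^{-2}\big(e^{-it^3/6}-1\big)\qquad\text{in }L^2(\mathrm{d}t).
\]
Hence $R\|a\|^2\to\int4t^{-4}\sin^2(t^3/12)\ud t=\pi/9$. Also $\|b\|^2=\pi$.

After normalization, the vectors $a,\bar a,b,\bar b$ are asymptotically orthogonal. For the pairs $a,\bar a$ and $b,\bar b$ this follows from the Riemann--Lebesgue lemma. For the other pairs it holds because $a/\|a\|\to0$ in $L^2_{\mathrm{loc}}$ while $|b|$ is fixed. As $h^2=o(R^{-1/2})$, \eqref{e4} yields
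\[
\|G_n-\tilde G_n\|\sim\frac{\|a\|\,\|b\|}{2\pi}\sim\frac1{6\sqrt R}.
\]

In the general case put $q:=V+c-1\ge0$. The resolvent identity gives
\[
(1+G_nq)(X_n-\tilde X_n)(1+q\tilde G_n)=G_n-\tilde G_n .
\]
The outer factors and their inverses, $1-X_nq$ and $1-q\tilde X_n$, have norm at most $1+\|q\|_\infty$. This proves a). Taking $N=n+2$ in the same argument compares $X_{n+1}$ with $\tilde X_n$, so that
\begin{equation}\label{estep}
\|X_{n+1}-X_n\|\to0 .
\end{equation}

\medskip
We turn to b). Let $z$ vary in a compact set, and put
\[
q:=V-1-z,\qquad S:=Gq+qG+Gq^2G .
\]
For $u,v\in W^{2,2}(\R)$,
\begin{equation}\label{eform}
\langle(M-z)u,(M-\bar z)v\rangle=\langle(1+S)Lu,Lv\rangle .
\end{equation}
Since $V$ is a multiplier of $W^{2,2}(\R)$, we have $S=GS_1=S_2G$ with $S_1$ and $S_2$ uniformly bounded. Define
\[
\CP_n(z):=1+Q_nSQ_n,\qquad\tilde\CP_n(z):=1+\tilde Q_nS\tilde Q_n .
\]
Both are compact perturbations of the identity, and they are Lipschitz in $z$ uniformly in $n$. Lemma~\ref{l6} gives
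\begin{equation}\label{eP}
\|\CP_n-\tilde\CP_n\|+\|\CP_{n+1}-\tilde\CP_n\|=O(h^{1/2}).
\end{equation}

By \eqref{eform}, $\det\CP_n(z)$ is a non-zero constant multiple of $\det P_n(z)$. Away from their zeros,
\begin{gather*}
P_n^{-1}\Pi_n=G\CP_n^{-1}Q_nG,\\
\CP_n^{-1}=1-Q_nSQ_n+Q_nS_2\,(P_n^{-1}\Pi_n)\,S_1Q_n .
\end{gather*}
The same two identities hold with tildes and with $\chi_n$ in place of $\Pi_n$. Testing on a fixed function shows that $\sigma_n$ and $\tilde\sigma_n$ are uniformly bounded. Hence
\begin{equation}\label{esig}
\sigma_n\asymp\|\CP_n^{-1}\|^{-1},\qquad\tilde\sigma_n\asymp\|\tilde\CP_n^{-1}\|^{-1},
\end{equation}
with both sides zero when the operator is not invertible.

If $\sigma_n\tilde\sigma_n=0$, then b) follows from \eqref{eP} and \eqref{esig}. Otherwise these estimates and Lemma~\ref{l6} give
\[
|\sigma_n^{-1}-\tilde\sigma_n^{-1}|\le\|G\CP_n^{-1}Q_nG-G\tilde\CP_n^{-1}\tilde Q_nG\|\le\frac{Ch^{1/2}}{\sigma_n\tilde\sigma_n}.
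\]
Since $h^{1/2}=(2n)^{-1/12}$, the proof is complete. \qed

\subsection{Points near the essential spectrum}
Let $\CN_z\subset L^2(I_n)$ be the two-dimensional space of solutions of $-f''+Vf=zf$. By integration by parts and variation of constants,
\begin{equation}\label{eN}
(M-z)W_0^{2,2}(I_n)=L^2(I_n)\ominus\CN_{\bar z}.
\end{equation}
The next proof passes to the resolvent, a device used for second-order spectra in \cite{bost}. It also relies on two facts about matrices.
\begin{itemize}
\item[(i)] A monic quadratic matrix polynomial which is non-negative on $\R$ factorizes as $(w-A)(w-A^*)$, see \cite[Chapter~12]{glr}. The relevance of this to $P_n$ is pointed out in \cite[\S2]{bou}.
\item[(ii)] If $X$ is Hermitian and $A$ is any matrix of the same size, their eigenvalues can be ordered so that $\sum|\alpha_j-\xi_j|^2\le2\|A-X\|_\HS^2$, see \cite{kah}.
\end{itemize}

\begin{lemma}\label{l7}
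The number of zeros of $\det P_n$, counted with multiplicity, in any neighbourhood of a point $\lambda\in\sess M$ tends to infinity with $n$.
\end{lemma}

\begin{proof}
Let $c:=1+\|V\|_\infty$ and $T:=(M+c)^{-1}$. Let $J_n$ be the orthogonal projection onto $\CK_n:=(M+c)\CL_n$. Since $\bigcup\CL_n$ is dense in $W^{2,2}(\R)$, we have $J_n\to1$ strongly. We first show that $B_n:=(1-J_n)TJ_n$ is bounded in Hilbert--Schmidt norm.

The operator $Z:=(M+c)G$ is boundedly invertible and maps $\ran Q_n$ onto $\CK_n$. Therefore
\[
B_n=(1-J_n)Z\,(1-Q_n)YQ_n\,Z^{-1}J_n,
\]
where
\[
Y:=Z^{-1}TZ=LTG=G-(V+c-1)TG.
\]
Thus $Y=GY_1=Y_2G$ with $Y_1$ and $Y_2$ bounded. By Lemma~\ref{l6}, $(1-Q_n)YQ_n$ differs from $(1-\tilde Q_n)Y\tilde Q_n$ by $O(1)$ in Hilbert--Schmidt norm.

The latter operator has rank at most two. Indeed, if $u\in W_0^{2,2}(I_n)$ is orthogonal to $\CN_{-c}$, then $Tu\in W_0^{2,2}(I_n)$ by \eqref{eN}, so that $YLu=LTu\in\ran\tilde Q_n$. Hence $\|B_n\|_\HS=O(1)$.

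Put $w:=(z+c)^{-1}$ and $T_n:=J_nT|\CK_n$. Since $M-z=(z+c)(w-T)(M+c)$, the zeros of $\det P_n(z)$ correspond, with multiplicity, to the zeros $w\neq0$ of the determinant of
\[
J_n(w-T)^2|\CK_n=(w-T_n)^2+B_n^*B_n=(w-A)(w-A^*).
\]
Here we have used (i). Comparing coefficients gives $A+A^*=2T_n$ and $AA^*=T_n^2+B_n^*B_n$. It follows that
\[
\|A-T_n\|_\HS^2=\mathrm{tr}\,(AA^*-T_n^2)=\|B_n\|_\HS^2=O(1).
\]
Fix $\delta>0$. By (ii), all but $O(\delta^{-2})$ eigenvalues of $T_n$ are matched with eigenvalues of $A$ at distance less than $\delta$.

Finally, $\mu:=(\lambda+c)^{-1}$ belongs to $\sess T$. So there are subspaces of arbitrarily large finite dimension on which $\|(T-\mu)f\|\le\delta\|f\|/2$. Projecting them onto $\CK_n$ shows that the number of eigenvalues of $T_n$ within $\delta$ of $\mu$ tends to infinity. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}
All limits are taken along $\Sq$. Fix $z\notin\spec M$, and let $\theta_\pm$ be the solutions associated with $U_\pm$, normalized in $L^2(0,\infty)$. On $I_n$ put
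\begin{gather*}
\vartheta_\pm(x):=\theta_\pm(R_n\mp x),\qquad g_\pm(x):=\big(V(x)-U_\pm(R_n\mp x)\big)\vartheta_\pm(x),\\
f_\pm:=\vartheta_\pm-\chi_n(M-z)^{-1}g_\pm .
\end{gather*}
Then $f_\pm\in\CN_z$. By dominated convergence $\|g_\pm\|\to0$, so $f_\pm-\vartheta_\pm\to0$ in $W^{2,2}(I_n)$. Hence $f_+,f_-$ is an asymptotically orthonormal basis of $\CN_z$. With indices $i,j\in\{+,-\}$,
\begin{equation}\label{ediag}
\big(f_i(jR_n)\big)\to\mathrm{diag}\big(\theta_\pm(0)\big),\qquad
\Big(\int_{I_n}f_if_j\Big)\to\mathrm{diag}\Big(\int_0^\infty\theta_\pm^2\Big).
\end{equation}

\emph{The Galerkin method.} By Theorem~\ref{t1}a) and self-adjointness, it suffices to find the limit of $\spec\tilde M_n$. Suppose that $\theta_+(0)\theta_-(0)\ne0$. Then $(\tilde M_n-z)^{-1}g$ is obtained from $(M-z)^{-1}g$ by subtracting the element of $\CN_z$ with the same values at $\pm R_n$. By \eqref{ediag} this element has norm at most $C\|g\|$. So $\dist(z,\spec\tilde M_n)$ is bounded away from zero.

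If instead $\theta_\pm(0)=0$ for one of the signs, the corresponding $f_\pm$ has boundary values $o(1)$. A correction of size $o(1)$ in $W^{2,2}(I_n)$ makes them zero, and so $\dist(z,\spec\tilde M_n)\to0$. Points of $\spec M$ are also approached, since they have compactly supported approximate eigenfunctions. In view of \eqref{epc}, this gives the first limit.

\emph{The second-order method.} Since $z\notin\spec M$, the norms $\|(M-z)u\|$, $\|(M-\bar z)u\|$ and $\|Lu\|$ are equivalent. By \eqref{eform} and \eqref{esig},
\[
\tilde\sigma_n(z)\asymp\inf_u\sup_v\frac{|\langle(M-z)u,(M-\bar z)v\rangle|}{\|(M-z)u\|\,\|(M-\bar z)v\|},
\]
where $u,v$ range over $W_0^{2,2}(I_n)\setminus\{0\}$. Let $E_z$ be the orthogonal projection of $L^2(I_n)$ onto $\CN_z$. By \eqref{eN}, the right side equals
\[
\inf_{g\perp\CN_{\bar z},\ \|g\|=1}\|(1-E_z)g\|
=\sqrt{1-\|E_z(1-E_{\bar z})\|^2}
=\inf_{f\in\CN_z,\ \|f\|=1}\|E_{\bar z}f\| .
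\]
The space $\CN_{\bar z}$ is spanned by $\bar f_\pm$. So by \eqref{ediag} the last quantity tends to $\min_\pm|\int_0^\infty\theta_\pm^2|$.

Let $\Gamma:=\spec M\cup\crit U_+\cup\crit U_-$. Theorem~\ref{t1}b) and \eqref{epc} now give $\liminf\sigma_n(z)>0$ for $z\notin\Gamma$, and $\sigma_n(z)\to0$ for $z\in\Gamma\setminus\spec M$. For $z\in\spec M$ we also have
\[
\sigma_n(z)=\min\{\|(M-z)u\|^2:u\in\CL_n,\ \|u\|=1\}\to0 .
\]
By \eqref{esig} and the uniform Lipschitz continuity of $\CP_n$, it follows that
\begin{equation}\label{eunif}
\limsup_{n\in\Sq}\ \sup_{z\in\Delta}\|\CP_n(z)^{-1}\|<\infty\qquad\text{for compact }\Delta\subset\C\setminus\Gamma .
\end{equation}
Thus no point outside $\Gamma$ is approached by $\spec P_n$.

Points of $\sess M$ are approached by Lemma~\ref{l7}. Any other point $z\in\Gamma$ is isolated in $\Gamma$, and we argue as in \cite[\S5]{bou}. By \eqref{eunif}, $\|P_n^{-1}\|$ is eventually bounded on any small circle centred at $z$, whereas $\sigma_n(z)\to0$. By the maximum principle, $P_n^{-1}$ has a pole inside the circle for all large $n\in\Sq$. \qed

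\subsection{Proof of Theorem~\ref{t3}}
By \eqref{em}, the poles of $m_U$ lie in $[\lambda_e,\infty)$. If $\Re z<\lambda_e$ and $\Im z\neq0$, then $\Im(t-z)^{-2}$ has a fixed strict sign on the support of $\nu$, so $m_U'(z)\ne0$. By \eqref{eA}, both $\CA_1$ and the real parts of $\CA_2$ lie in $\spec M\cup[\lambda_e,\infty)$, and both contain $\spec M$. It remains to consider $x>\lambda_e$.

Suppose that $x\notin\CA_1$. Then $\dist(x,\spec M_n)$ is bounded away from zero for large $n$. By \eqref{estep} and the min-max principle, the number of eigenvalues of $M_n$ below $x$ is eventually constant. But this number tends to infinity because $x>\lambda_e$. Hence $x\in\CA_1$.

Next, let $\Omega$ be bounded, open and non-empty, with $\partial\Omega\cap\CA_2=\varnothing$. Every infinite set of indices has a regular subset, so \eqref{eunif} shows that $\|\CP_n^{-1}\|\le C$ on $\partial\Omega$ for all large $n$. By \eqref{eP}, for large $n$ the operators
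\[
(1-s)\CP_n(z)+s\CP_{n+1}(z),\qquad 0\le s\le1,
\]
are invertible for $z\in\partial\Omega$. They differ from the identity only on the finite-dimensional space $\ran Q_{n+1}$. Their determinants are polynomials in $z$ which depend continuously on $s$, and therefore have the same number of zeros in $\Omega$. So the number of zeros of $\det P_n$ in $\Omega$ is eventually constant. By Lemma~\ref{l7}, $\Omega\cap\sess M=\varnothing$. This is the last assertion of the theorem.

Finally we show that $\CA_2\cap\{\Re z\le x\}$ is bounded. Let $U$ be a limit potential and let $z$ be non-real with $\delta:=\|V\|_\infty/|\Im z|<1$. Put $\kappa:=\sqrt{-z}$ with $\Re\kappa>0$, and $\psi(y):=e^{-\kappa y}1_{y>0}$. On $(0,\infty)$ we may take
\[
\theta=\psi-(-\partial_y^2+U-z)^{-1}U\psi,
\]
so that $\|\theta-\psi\|\le\delta\|\psi\|$. Now $\int\psi^2=1/(2\kappa)$ and $\|\psi\|^2=1/(2\Re\kappa)$. Hence, by \eqref{epc}, $z\in\crit U$ forces
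\[
\Re\kappa/|\kappa|\le2\delta+\delta^2 .
\]
As $|\Im z|\to\infty$ in the strip $\lambda_e\le\Re z\le x$, the left side tends to $1/\sqrt2$ and the right side to $0$. This gives the required bound, uniformly in $U$.

If the line $\Re z=x$ did not meet $\CA_2$, a large rectangle with its right side on this line would enclose $\lambda_e$ and have boundary disjoint from $\CA_2$. We have just seen that this is impossible. \qed

\section{Further questions}

The exponent $1/4$ in Theorem~\ref{t1}a) is exact, but we make no such claim for the exponent $1/12$ in part b). Theorem~\ref{t2} gives no rate of approach to the bands, and it does not count the points of $\spec P_n$ near a critical point.

Our arguments are one-dimensional in two places. Section~4 uses the Christoffel--Darboux formula, and Section~5 uses the fact that $\CN_z$ has dimension two. In higher dimensions one would expect the Weyl function to be replaced by a Dirichlet-to-Neumann map, and its critical points by the points at which the derivative of that map in $z$ is not invertible. We have not proved this.

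\begin{thebibliography}{99}

\bibitem{bou} L.~Boulton, Non-variational approximation of discrete eigenvalues of self-adjoint operators, \emph{IMA J. Numer. Anal.} 27 (2007), 102--121. Section numbers refer to arXiv:math/0503126.

\bibitem{bole} L.~Boulton and M.~Levitin, On approximation of the eigenvalues of perturbed periodic Schr\"odinger operators, \emph{J. Phys. A} 40 (2007), 9319--9329.

\bibitem{bost} L.~Boulton and M.~Strauss, On the convergence of second-order spectra and multiplicity, \emph{Proc. R. Soc. A} 467 (2011), 264--284.

\bibitem{cem} E.~Canc\`es, V.~Ehrlacher and Y.~Maday, Periodic Schr\"odinger operators with local defects and spectral pollution, arXiv:1111.3892.

\bibitem{dav} E.~B.~Davies, Spectral enclosures and complex resonances for general self-adjoint operators, \emph{LMS J. Comput. Math.} 1 (1998), 42--74.

\bibitem{fhp} R.~J.~Furnstahl, G.~Hagen and T.~Papenbrock, Corrections to nuclear energies and radii in finite oscillator spaces, \emph{Phys. Rev. C} 86 (2012), 031301.

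\bibitem{glr} I.~Gohberg, P.~Lancaster and L.~Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.

\bibitem{kah} W.~Kahan, Spectra of nearly Hermitian matrices, \emph{Proc. Amer. Math. Soc.} 48 (1975), 11--17.

\bibitem{lasi} Y.~Last and B.~Simon, The essential spectrum of Schr\"odinger, Jacobi, and CMV operators, \emph{J. Anal. Math.} 98 (2006), 183--220.

\bibitem{lesh} M.~Levitin and E.~Shargorodsky, Spectral pollution and second order relative spectra for self-adjoint operators, \emph{IMA J. Numer. Anal.} 24 (2004), 393--416.

\bibitem{more} S.~N.~More, A.~Ekstr\"om, R.~J.~Furnstahl, G.~Hagen and T.~Papenbrock, Universal properties of infrared oscillator basis extrapolations, arXiv:1302.3815.

\bibitem{sha} E.~Shargorodsky, On the limit behaviour of second order relative spectra of self-adjoint operators, \emph{J. Spectr. Theory} 3 (2013), 535--552.

\bibitem{str} M.~Strauss, The second order spectrum and optimal convergence, arXiv:1309.0533.

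\bibitem{tes} G.~Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed., Amer. Math. Soc., 2014.

\bibitem{ww} E.~T.~Whittaker and G.~N.~Watson, \emph{A Course of Modern Analysis}, 4th ed., Cambridge University Press, 1927.

\end{thebibliography}

\end{document}
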